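# One-Shot Coresets: The Case of Arbitrary Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is built for one objective, while a data set is usually analyzed under many. Summaries that serve several objectives at once, known as *one-shot coresets*, have so far been obtained by adapting particular constructions. Do they exist whenever each objective has small coresets of its own? We show that they do, and that the sizes add. If $T$ arbitrary objectives have coresets of sizes $\sigma_1(\varepsilon),\dots,\sigma_T(\varepsilon)$ that grow polynomially in $1/\varepsilon$, then a single weighted subset of $\mathcal{O}(\sigma_1(\varepsilon)+\dots+\sigma_T(\varepsilon))$ points is an $\varepsilon$-coreset for all of them. The constant depends only on the exponents of growth, and the bound is optimal up to this constant.

## 1 Introduction

A coreset is a small weighted subset of the data on which every candidate solution has nearly its true cost. Optimal or nearly optimal coresets are now known for clustering [5, 9, 10], regression [2, 17] and density estimation [15]. They come from quite different techniques, including importance sampling, barrier potentials and discrepancy theory.

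Each of these summaries serves one objective. Bachem, Lucic and Lattanzi [1] asked for summaries that serve many, and constructed them for $k$-clustering with all powers $p\in[1,p_{max}]$. Their method adds up the sampling probabilities of the individual problems, so it is limited to what independent sampling can achieve. Braverman, Jiang, Krauthgamer and Wu [4] treated ordered weighted clustering by a geometric construction. They remark that "in general it is not possible to combine coresets for two different objectives". Indeed, two coresets use different points and weights, and a point that is heavily weighted for one objective can ruin the other. Is the existence of one-shot coresets a special feature of a few problems, or does it follow from the existence of ordinary coresets?

**Our contributions.** We prove that it follows. More precisely, we

1. show that coreset size is additive across arbitrary objectives, up to a constant that is independent of their number, the data and the accuracy (Theorem 2, our main result),

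2. derive this from a property of every single objective: if coresets of size $\sigma$ exist, then a random reweighting of any data set, however large, is accurate with probability $e^{-\mathcal{O}(\sigma)}$ (Theorem 1), and

3. apply additivity to infinite families, showing that for any objective a whole range of powers can be served at an overhead of $\tilde{\mathcal{O}}(\sqrt{\log n})$ (Theorem 3).

## 2 Background and Related Work

**Objectives and coresets.** Let $\mathcal{X}$ be any set. A *weighting* is a function $w:\mathcal{X}\to[0,\infty)$ with finite support, and $|w|$ is the size of that support. An *objective* is a family $\mathcal{F}$ of functions $f:\mathcal{X}\to[0,\infty)$, one for each query. The cost of a query is
$$\phi_w(f)=\sum_x w(x)f(x).$$
For example, $k$-clustering with power $p$ is the family $\{\mathrm{d}(\cdot,Q)^p:|Q|\le k\}$. Additive guarantees for $[0,1]$-valued functions $g$ are covered by the functions $1+g$ together with the constant $1$.

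**Definition 1** (Coreset). *A weighting $v$ is an $\varepsilon$-coreset of $w$ for $\mathcal{F}$ if its support lies in that of $w$ and*
$$|\phi_v(f)-\phi_w(f)|\le\varepsilon\,\phi_w(f)\quad\text{for all } f\in\mathcal{F}.$$
*We write $s_{\mathcal F}(\varepsilon)$ for the least $s$ such that every weighting has an $\varepsilon$-coreset with $|v|\le s$.*

Note that $s_{\mathcal F}(\varepsilon)=0$ for $\varepsilon\ge1$. Bounds for unweighted inputs that do not depend on the number of points extend to weightings by rounding and replicating points [6]. The set $\mathcal X$ may be taken to be the data set itself.

**Definition 2** (Regular bound). *Let $0<a\le b$ and $b\ge1$. A function $\sigma:(0,1]\to[1,\infty)$ is $(a,b)$-regular if*
$$\lambda^{-a}\sigma(\varepsilon)\le\sigma(\lambda\varepsilon)\le\lambda^{-b}\sigma(\varepsilon)\quad\text{for all }\lambda,\varepsilon\in(0,1].$$

The usual bounds $A\varepsilon^{-r}\ln^t(eA/\varepsilon)$ with $A\ge1$, $r>0$ and $t\ge0$ are regular with exponents independent of $A$. So are their sums and minima.

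**Given coresets cannot be merged.** Take $n$ points of unit weight, two of which are $z_1$ and $z_2$, and let $\mathcal F_j=\{\mathbf 1_x+\frac1{10}\mathbf 1_{z_j}:x\ne z_j\}$. The point $z_j$ with weight $11$ is an exact coreset for $\mathcal F_j$. In a common $\frac12$-coreset, however, $\mathcal F_2$ forces $v(z_1)\le1.65$, and then $\mathcal F_1$ forces every other point to be kept. Any general theorem must therefore use coresets of weightings other than the input.

**Simultaneous guarantees.** Beyond [1, 4], objectives have been combined when one technique handles all of them. Examples are spectral sparsifiers [7] and vector balancing [12]. For $\{0,1\}$-valued objectives, the characterization of weighted sparsifiers by chain length [3] yields additivity up to a factor $\varepsilon^{-2}\operatorname{polylog} n$. We know of no earlier result for arbitrary objectives.

The closest analogue is in discrepancy theory. The hereditary discrepancy of a union of $T$ set systems is at most $\sqrt T$ times the largest individual one, up to factors polylogarithmic in the numbers of points and sets [13]. There, a logarithmic loss is unavoidable already for $T=3$ [14].

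**Partial coloring.** Repeated halving is a standard route to coresets [11, 15]. Reis and Rothvoss [17] obtain optimal $\ell_1$ sparsifiers by showing that the accurate reweightings have large volume and then halving by partial coloring. We follow this outline. Our Theorem 1 supplies the converse implication, from small coresets to large volume. It is similar in spirit to the dimension-free entropy bounds of Rudelson and Vershynin [20], but it concerns relative error and has a different proof.

**Tools.** Let $\mu$ be the uniform probability measure on the cube $U=[-1,1]^N$. We use two classical facts.

- *Prékopa's theorem* [16]: marginals of log-concave functions are log-concave. Recall that an even log-concave function is nonincreasing along rays from the origin. In particular, $\mu(x+K)\le\mu(K)$ for every symmetric convex set $K$.
- *Talagrand's inequality* [22]: if $A\subseteq U$ is closed and convex, then $\mathbb E_{y\sim\mu}\exp(\operatorname{dist}(y,A)^2/16)\le1/\mu(A)$, where the distance is Euclidean.

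## 3 Random Reweightings for a Single Objective

We begin with one objective $\mathcal F$ and translate its coreset size into a quantity that behaves well when objectives are combined.

Let $w$ be supported on $x_1,\dots,x_N$, and write $w_i=w(x_i)$ and $f_i=f(x_i)$. For $y\in\mathbb R^N$, let $\|y\|_w$ be the least $\varepsilon\ge0$ such that
$$\Big|\sum_i y_iw_if_i\Big|\le\varepsilon\sum_i w_if_i\quad\text{for all }f\in\mathcal F.\tag{1}$$
This is the error caused by multiplying each $w_i$ by $1+y_i$. It is a seminorm, and $\|y\|_w\le\|y\|_\infty$. Define
$$K(w,\varepsilon)=\{y:\|y\|_w\le\varepsilon\},\qquad P(w,\varepsilon)=\mu(K(w,\varepsilon)),$$
with $P=1$ for the empty weighting.

**Theorem 1.** *Let $\mathcal F$ be any objective, $\varepsilon\in(0,1)$ and $m=\sum_{i\ge0}s_{\mathcal F}(2^i\varepsilon)$. Then every weighting $w$ satisfies*
$$P(w,6\varepsilon)\ge e^{-30m}.$$

No regularity is assumed here, and the bound does not depend on $|w|$. For the proof, let
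$$\kappa_N(\varepsilon)=\sup_{|w|\le N}\ln\frac1{P(w,\varepsilon)}.$$
This is finite because $K(w,\varepsilon)\supseteq\varepsilon U$. It is nondecreasing in $N$ and nonincreasing in $\varepsilon$. If (1) holds on two disjoint parts of the support, then it holds on their union. By independence,
$$\kappa_{2N}(\varepsilon)\le2\kappa_N(\varepsilon).\tag{2}$$
We may assume $1\le m<\infty$, since $m=0$ means that all functions in $\mathcal F$ vanish.

### 3.1 Analysis for small data sets

**Lemma 1.** *With $\varepsilon$ and $m$ as in Theorem 1 and $N\ge m$, we have $\kappa_N(3\varepsilon)\le m\ln(354N/m)$.*

*Proof.* Fix $w$ with $|w|\le N$. We cover the cube by few translates of $K(w,3\varepsilon)$. Let $\varepsilon_i=2^i\varepsilon$ and $s_i=s_{\mathcal F}(\varepsilon_i)$, and let $r$ be the least index with $\varepsilon_r\ge1$. Products of vectors are taken coordinatewise.

Given $y$ in the cube, put $\alpha^{-1}=\mathbf 1+y$. For $0\le i<r$, let $\alpha^iw$ be an $\varepsilon_i$-coreset of $\alpha^{i-1}w$ whose support $S_i$ has at most $s_i$ points. Put $\alpha^r=0$. The supports are nested. Since $\sum_{i<r}\varepsilon_i<2$, all these weightings have cost at most $2e^2\phi_w(f)\le15\phi_w(f)$. Hence
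$$\|\alpha^0-\alpha^{-1}\|_w\le2\varepsilon,\qquad\|\alpha^{i+1}-\alpha^i\|_w\le15\varepsilon_{i+1}\quad(0\le i<r).$$

We round these vectors in reverse order, starting from $\hat\alpha^r=0$. Suppose that $\hat\alpha^{i+1}\in\mathbb R^{S_i}$ is within $\varepsilon_{i+1}$ of $\alpha^{i+1}$. Then $\alpha^i$ lies in the ball of radius $32\varepsilon_i$ around $\hat\alpha^{i+1}$ in $\mathbb R^{S_i}$. By the standard volume bound, this ball has an $\varepsilon_i$-net of size at most $65^{s_i}$. Fix one net for each ball, and let $\hat\alpha^i$ be a net point within $\varepsilon_i$ of $\alpha^i$. In the end, $\|\mathbf 1+y-\hat\alpha^0\|_w\le3\varepsilon$.

There are at most $(eN/m)^m$ choices for $S_0$, at most $2^m$ for the remaining supports, and at most $65^m$ for the net points. Thus $(354N/m)^m$ translates of $K(w,3\varepsilon)$ cover the cube. None has larger measure than $K(w,3\varepsilon)$ itself. $\square$

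### 3.2 Analysis for large data sets

The logarithm in Lemma 1 is the cost of naming the support of a coreset. To remove it, we show that an additional point increases $\kappa_N$ only by about $(\kappa_N/N)^2$, which is summable in $N$.

**Lemma 2.** *Let $0<\eta<\varepsilon$ and $N\ge1$, and suppose that*
$$\frac{\varepsilon}{\varepsilon-\eta}\cdot\frac{\kappa_N(\eta)}N\le\ell\le\frac12 .$$
*Then $\kappa_N(\varepsilon)\le\kappa_{N-1}(\varepsilon)+2\ell^2$.*

*Proof.* Fix $w$ with $|w|=N$, and let $K=K(w,\varepsilon)$ and $P=P(w,\varepsilon)$. For $u\in\mathbb R$ and $t\ge0$, let $h_i(u,t)$ be the probability, over independent uniform $y_l\in[-1,1]$ for $l\ne i$, that
$$\Big|u\,w_if_i+\sum_{l\ne i}y_lw_lf_l\Big|\le\varepsilon\Big(t\,w_if_i+\sum_{l\ne i}w_lf_l\Big)\quad\text{for all }f\in\mathcal F.$$
These constraints are jointly convex in $(u,t,y)$, so $h_i$ is log-concave. It is even in $u$, and $\mathbb E\,h_i(u,1)=P$ for $u$ uniform in $[-1,1]$.

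*Step 1: some index $i$ has $h_i(1,1)\ge(1-\ell)P$.* Let $\bar h$ be the average of the numbers $h_i(1,1)$. It is the fraction of the boundary of $U$ that lies in $K$. For $\tau>1$, every point of $(K\cap\tau U)\setminus U$ is a point of $K\cap\partial U$ scaled by a factor in $(1,\tau]$. Comparing volumes gives
$$\tau^NP(w,\varepsilon/\tau)-P\le(\tau^N-1)\,\bar h.\tag{3}$$
The function $\rho\mapsto P(w,\rho)$ is log-concave. Suppose $\varepsilon/\tau\ge\eta$ and put $\theta=(1-1/\tau)\varepsilon/(\varepsilon-\eta)$. Then
$$P(w,\varepsilon/\tau)\ge P^{1-\theta}P(w,\eta)^\theta\ge Pe^{-(1-1/\tau)\ell N}.$$
Substitute this in (3), divide by $\tau^N-1$ and let $\tau\downarrow1$. This gives $\bar h\ge(1-\ell)P$.

*Step 2: this coordinate has little influence.* Fix such an $i$ and let $H(u)=h_i(u,1)/P$. This function is even and log-concave, with mean $1$ on $[-1,1]$. By Jensen's inequality and concavity,
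$$0\ge\int_0^1\ln H(u)\,du\ge\tfrac12\big(\ln H(0)+\ln H(1)\big).$$
Therefore $1-\ell\le H(1)\le H(u)\le H(0)\le(1-\ell)^{-1}$ on $[-1,1]$. The product $\big(H-(1-\ell)\big)\big((1-\ell)^{-1}-H\big)$ is thus nonnegative, and taking its mean yields
$$\mathbb E\,H(u)^2\le1+\frac{\ell^2}{1-\ell}\le e^{2\ell^2}.$$

*Step 3: delete or double the point.* Let $w'$ and $w''$ arise from $w$ by multiplying $w_i$ by $0$ and by $2$, respectively. Since $(u,1)$ is the midpoint of $(0,0)$ and $(2u,2)$, log-concavity gives
$$P(w',\varepsilon)\,P(w'',\varepsilon)=\mathbb E\big[h_i(0,0)\,h_i(2u,2)\big]\le\mathbb E\,h_i(u,1)^2\le P^2e^{2\ell^2}.$$
As $|w'|=N-1$ and $|w''|=N$, we obtain
$$2\ln\frac1{P(w,\varepsilon)}\le\kappa_{N-1}(\varepsilon)+\kappa_N(\varepsilon)+2\ell^2.$$
This inequality also holds trivially when $|w|<N$. Taking the supremum over $w$ and subtracting $\kappa_N(\varepsilon)$ proves the claim. $\square$

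*Proof of Theorem 1.* For $t\ge0$, let
$$N_t=2^t\cdot10^6m,\qquad\eta_t=3\varepsilon\big(2-(4/5)^t\big),\qquad k_t=\kappa_{N_t}(\eta_t).$$
Lemma 1 gives $k_0\le20m$. We show by induction that $k_t\le30m$.

Suppose that this holds up to $t$. By (2), $\kappa_N(\eta_t)\le60m$ for $N_t<N\le N_{t+1}$. Moreover, $\eta_{t+1}/(\eta_{t+1}-\eta_t)\le10(5/4)^t$. So Lemma 2 applies to each such $N$, with accuracies $\eta_t<\eta_{t+1}$ and $\ell=6\cdot10^{-4}(5/8)^t$. Summing over these $N$ gives
$$k_{t+1}\le k_t+2N_t\ell^2=k_t+0.72\,m\,(25/32)^t.$$
These increments sum to less than $4m$, which completes the induction. Since $\eta_t\le6\varepsilon$ and $N_t\to\infty$, we have $\kappa_N(6\varepsilon)\le30m$ for every $N$. $\square$

## 4 One-shot Coresets for Arbitrary Objectives

We now consider objectives $\mathcal F_1,\dots,\mathcal F_T$ on the same set $\mathcal X$. They need not be related in any way, and each may have its own accuracy.

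**Definition 3** (One-shot coreset). *A weighting $v$ is an $(\varepsilon_1,\dots,\varepsilon_T)$-one-shot coreset of $w$ if, for every $j$, it is an $\varepsilon_j$-coreset of $w$ for $\mathcal F_j$.*

### 4.1 Coreset construction algorithm

Write $K_j(v,\delta)$ for the set $K(v,\delta)$ of objective $\mathcal F_j$. In each round, Algorithm 1 deletes more than an eighth of the points and doubles the weights of equally many others. The permitted error is small while the support is large.

---

**Algorithm 1** ONE-SHOT REDUCTION

**Require:** weighting $w$, objectives $\mathcal F_j$, accuracies $\varepsilon_j$, exponent $b$, size $M$
1: $v\leftarrow w$
2: **while** $N:=|v|>M$ **do**
3: &emsp; $\delta_j\leftarrow\frac{\varepsilon_j}{16b}(M/N)^{1/b}$ for each $j$
4: &emsp; Find $y\in\{-1,0,1\}^N\cap\bigcap_jK_j(v,\delta_j)$ with $\sum_i y_i=0$ and more than $N/4$ nonzero entries.
5: &emsp; Draw a uniform sign $\xi$ and set $v_i\leftarrow(1+\xi y_i)v_i$ for all $i$.
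6: **return** $v$

---

**Theorem 2** (Coreset sizes add). *Suppose that $s_{\mathcal F_j}\le\sigma_j$ for $j=1,\dots,T$, where each $\sigma_j$ is $(a,b)$-regular. Let $\varepsilon_1,\dots,\varepsilon_T\in(0,1)$ and*
$$M=c\sum_{j=1}^T\sigma_j(\varepsilon_j),$$
*where $c$ is a constant depending only on $a$ and $b$. Then, for every weighting $w$, the vector in line 4 always exists, and Algorithm 1 always returns an $(\varepsilon_1,\dots,\varepsilon_T)$-one-shot coreset $v$ with $|v|\le M$. Moreover, $\mathbb E\,v=w$, and $1\le v(x)/w(x)\le|w|^6$ on the support of $v$.*

The bound is optimal up to $c$. Given any $T$ objectives, place them on disjoint sets and extend their functions by zero. A one-shot coreset then consists of a separate coreset for each, so $\sum_js_{\mathcal F_j}(\varepsilon_j)$ points are needed in the worst case.

The theorem combines results whose proofs have little in common. For instance, every data set in $\mathbb R^d$ has a single weighted subset of size
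$$\tilde{\mathcal O}\big(k^{3/2}\varepsilon^{-2}\big)+\mathcal O\big(d\varepsilon^{-2}\big)+\mathcal O\big(\eta^{-1}\sqrt{d\log(2/\eta)}\big)$$
that is an $\varepsilon$-coreset for $k$-Median and $k$-Means [10] and for $\ell_1$ and $\ell_2$ regression [17, 2], and that preserves a Gaussian kernel density estimate up to additive error $\eta$ [15]. Independent sampling attains neither of the last two terms. Since $\mathbb E\,v=w$, even objectives that were not foreseen are estimated without bias.

As a second example, let $G_1,\dots,G_T$ be overlapping subpopulations, and let $\mathcal F$ have a regular bound $\sigma$. Apply the theorem to the objectives $\{\mathbf 1_{G_j}f:f\in\mathcal F\}$. It gives $\mathcal O(T\sigma(\varepsilon))$ weighted points whose restriction to each $G_j$ is a coreset of that subpopulation.

**Running time.** Our proof for line 4 is existential. It can be replaced by the following result [17, Theorem 7]. If $K\subseteq U$ is a symmetric convex body of volume at least $1$, then some $y\in CK\cap U$ has at least $N/2$ entries equal to $\pm1$, where $C$ is an absolute constant. Such a $y$ can be found in randomized polynomial time from a separation oracle for $K$. Choosing the sign that deletes more points gives the same size and accuracy, with a different $c$. Hence the coreset can be computed in randomized polynomial time given separation oracles for the sets $K_j$, as is the case for explicitly listed queries and for spectral objectives.

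### 4.2 Analysis

Theorem 1 shows that each $K_j$ is large, and we need their intersection to be large as well. For Gaussian measure, this step would be Royen's correlation inequality [19]. Lemma 2 relies on the boundary of the cube, so we use the following substitute, whose constants do not depend on $T$. Its proof is in Appendix A.

**Lemma 3.** *Closed symmetric convex sets $K_1,\dots,K_T\subseteq\mathbb R^N$ satisfy*
$$\mu\Big(9\bigcap_jK_j\Big)\ge\prod_j\mu(K_j)^{5/2}.$$

The next lemma is the classical volume argument for partial colorings (see [8]), with the signs balanced.

**Lemma 4.** *Let $N\ge400$, and let $K$ be closed, symmetric and convex with $\mu(K)\ge e^{-N/20}$. Then $20K$ contains a vector $y\in\{-1,0,1\}^N$ with $\sum_iy_i=0$ and more than $N/4$ nonzero entries.*

*Proof.* The $2^N$ sets $z+10(K\cap U)$ with $z\in\{0,1\}^N$ lie in $[-10,11]^N$, and each has volume $20^N\mu(K)$. Some point therefore belongs to at least
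$$2^N(20/21)^N\mu(K)\ge2^Ne^{-N/10}$$
of them. Since $N+1<e^{N/40}$, more than $2^Ne^{-N/8}$ of the corresponding vectors $z$ have the same coordinate sum. By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So two of these vectors, $z$ and $z'$, differ in more than $N/4$ coordinates. Their sets intersect, and hence $y=z-z'\in20K$. $\square$

*Proof of Theorem 2.* Take $c=1500\,(17280b)^b/(1-2^{-a})$, so that $M\ge400$. Consider a round with $N>M$ points. Apply Theorem 1 at accuracy $\delta_j/1080$, and then both inequalities of Definition 2:
$$\ln\frac1{\mu(K_j(v,\delta_j/180))}\le\frac{30\,\sigma_j(\delta_j/1080)}{1-2^{-a}}\le\frac c{50}\cdot\frac NM\,\sigma_j(\varepsilon_j).$$
The right-hand sides sum to $N/50$. By Lemma 3, the set $K=9\bigcap_jK_j(v,\delta_j/180)$ has measure at least $e^{-N/20}$. Since $20K=\bigcap_jK_j(v,\delta_j)$, Lemma 4 provides the vector in line 4.

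For either sign $\xi$, the support shrinks by a factor of at least $8/7$. The values of $\delta_j$ over all rounds, read backwards, thus sum to at most
$$\frac{\varepsilon_j}{16b}\sum_{i\ge0}(7/8)^{i/b}\le\frac{\varepsilon_j}2,$$
where we used $(7/8)^{1/b}\le1-1/(8b)$. Each round multiplies the cost of any $f\in\mathcal F_j$ by a factor in $[1-\delta_j,1+\delta_j]$. The product of these factors lies in $[1-\varepsilon_j/2,\,e^{\varepsilon_j/2}]\subseteq[1-\varepsilon_j,1+\varepsilon_j]$.

Finally, there are at most $\log_{8/7}|w|$ rounds. Each preserves the expectation of $v$ and multiplies every surviving weight by $1$ or $2$. The remaining claims follow, as $2^{\log_{8/7}|w|}\le|w|^6$. $\square$

### 4.3 Infinite families of objectives

The family considered in [1] is infinite, since the power ranges over an interval. Additivity also handles such families, without any assumption on the underlying problem. For an objective $\mathcal F$, let $\mathcal F^p=\{f^p:f\in\mathcal F\}$.

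**Theorem 3.** *Let $p_{max}\ge2$, and suppose that $s_{\mathcal F^p}\le\sigma$ for all $p\in[1,p_{max}]$, where $\sigma$ is $(a,b)$-regular. For $n\ge2$ and $\varepsilon\in(0,1)$, let*
$$S=\sigma(\varepsilon)\sqrt{\log_2n}\,\log_2p_{max}.$$
*Then every set of $n$ equally weighted points has a weighted subset of size $\mathcal O(S\log^4(2S))$ that is an $\varepsilon$-coreset for every $\mathcal F^p$ with $p\in[1,p_{max}]$. The constant depends only on $a$ and $b$.*

The proof is in Appendix B. Every regular bound that holds for each power in the range thus becomes a one-shot bound. For Euclidean $k$-clustering with constant $p_{max}$, one may insert
$$\sigma(\varepsilon)=\tilde{\mathcal O}\Big(\min\Big\{k^{\frac{2p_{max}+2}{p_{max}+2}}\varepsilon^{-2},\;k\varepsilon^{-p_{max}-2}\Big\}\Big)$$
from [5, 10]. For comparison, the size in [1] is $\tilde{\mathcal O}(k^2d\varepsilon^{-2}\log n)$. Appendix B also shows that the factor $\sqrt{\log n}$ in Theorem 3 cannot be removed.

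## 5 Conclusion

Objectives that have small coresets separately have a small coreset together, and the sizes add up to a constant factor. One-shot guarantees can therefore be derived from coreset theorems without looking inside their proofs.

Two questions remain. Theorem 2 assumes regular bounds, and we have not proved a constant-factor version that assumes coresets at only one accuracy. Also, our construction is efficient only when violated queries can be found efficiently. It would be useful to know what can be achieved with access to the individual coreset algorithms alone.

## A Proof of Lemma 3

*Proof.* We may assume that all sets have positive measure. Consider first a single closed symmetric convex set $K$.

A uniform point of a box $\prod_i[-t_i,t_i]$ with $0<t_i\le1$ lies in $K$ with probability at least $\mu(K)$. To see this, shrink one side at a time: the conditional probability of $K$ given that coordinate is even and log-concave. Now let $q_1,\dots,q_N\ge0$ be even functions that are nonincreasing on $[0,1]$ and vanish outside $[-1,1]$. Each is a mixture of indicators of symmetric intervals, so
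$$\int_K\prod_iq_i(x_i)\,dx\ge\mu(K)\prod_i\int q_i.\tag{4}$$

Let $\nu$ be the product measure whose coordinates have density $\rho(t)=\cos^2(\pi t/2)\,\mathbf 1_{|t|\le1}$. For $r\in[-\frac14,\frac14]^N$, put
$$q_i(t)=\sqrt{\rho(t+r_i)\rho(t-r_i)}.$$
On $[-1,1]$, this is the positive part of $\frac12(\cos\pi t+\cos\pi r_i)$, and it vanishes elsewhere. Hence
$$\int q_i\ge\cos\pi r_i\ge e^{-6r_i^2}.$$
The last step holds because $-t^{-2}\ln\cos\pi t$ increases on $(0,\frac14]$ to $8\ln2<6$. By symmetry, the AM–GM inequality and (4),
$$\nu(r+K)=\int_K\frac{\prod_i\rho(x_i+r_i)+\prod_i\rho(x_i-r_i)}2\,dx\ge\mu(K)\,e^{-6\|r\|_2^2}.\tag{5}$$

For $y\in U$, let $z$ be the nearest point of $K\cap U$ and put $r=(y-z)/8$. If $x\in r+K$, then $y\in8x+9K$. Talagrand's inequality and Jensen's inequality give $\mathbb E\|y-z\|_2^2\le16\ln(1/\mu(K))$. Together with (5), this yields
$$\mathbb E_{y\sim\mu}\ln\nu\{x:y\in8x+9K\}\ge\Big(1+\frac{6\cdot16}{64}\Big)\ln\mu(K)=\frac52\ln\mu(K).$$

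Now draw $x^1,\dots,x^T$ independently from $\nu$. By Fubini's theorem and Jensen's inequality,
$$\mathbb E\,\mu\Big(\bigcap_j(8x^j+9K_j)\Big)=\mathbb E_{y\sim\mu}\prod_j\nu\{x:y\in8x+9K_j\}\ge\prod_j\mu(K_j)^{5/2}.$$
The measure on the left is an even log-concave function of $(x^1,\dots,x^T)$. It is therefore largest at the origin, where it equals $\mu(9\bigcap_jK_j)$. $\square$

## B Proof of Theorem 3

We reduce the interval of powers to finitely many objectives. The weights are expanded by a discrete form of the Hubbard–Stratonovich identity, and the powers are interpolated. For a single partition function, a related square root appears in the cooling schedules of [21].

**Lemma 5.** *Assume the hypotheses of Theorem 3. Let $|w|\le N$, with all nonzero weights in $[1,e^{L_0}]$, and put $\Lambda=\lceil7\ln(100N/\varepsilon)\rceil$. Then there is a $v$ that is an $\varepsilon$-coreset of $w$ for every $\mathcal F^p$ with $p\in[1,p_{max}]$, such that $1\le v/w\le N^6$ on its support and*
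$$|v|=\mathcal O\big(\sigma(\varepsilon)\sqrt{L_0+\Lambda}\;\Lambda^3\log p_{max}\big).$$

*Proof.* The range of powers is covered by $\lceil\log_2p_{max}\rceil$ subintervals of the form $[p_0,2p_0]$. We describe a list of objectives for $p_0=1$. The other lists are obtained by replacing $\mathcal F$ with $\mathcal F^{p_0}$, and Theorem 2 is applied to all lists together. We work on the support of $w$.

*Step 1: expanding the weights.* Let $L=L_0+\Lambda$, $u=\ln w$, $\delta=(L\Lambda)^{-1/2}$ and $\Gamma=[-2,5]\cap\delta\mathbb Z$. For $\gamma\in\Gamma$, define the positive function $h_\gamma=\exp(\gamma u-u^2/(2L))$. For $p\in[1,2]$, completing the square gives
$$e^{-pL(\gamma-1/p)^2/2}\,h_\gamma^p=w\,e^{-pL(\gamma-t)^2/2},\qquad t=\frac1p+\frac uL\in\Big[\frac12,2\Big].$$
By Poisson summation,
$$\delta\sqrt{\frac{pL}{2\pi}}\sum_{\gamma\in\delta\mathbb Z}e^{-pL(\gamma-t)^2/2}=\sum_{l\in\mathbb Z}e^{-2\pi^2l^2\Lambda/p}\cos(2\pi lt/\delta),$$
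which is within $e^{-\Lambda}$ of $1$. Grid points outside $\Gamma$ have $|\gamma-t|\ge5/2$. Since $\delta\le1$, their contribution is at most the Gaussian tail beyond $3/2$, which is at most $e^{-9pL/8}\le e^{-\Lambda}$. As $2e^{-\Lambda}\le\varepsilon/50$, there are numbers $\lambda_{\gamma,p}>0$ such that, pointwise,
$$\Big|\sum_{\gamma\in\Gamma}\lambda_{\gamma,p}h_\gamma^p-w\Big|\le\frac\varepsilon{50}\,w.\tag{6}$$

*Step 2: applying additivity.* Divide $[1,2]$ into $\Lambda$ intervals of length $\Delta=1/\Lambda$, and take $\Lambda$ Chebyshev nodes in each. For every node $p$ and every $\gamma\in\Gamma$, form the objective
$$\{(h_\gamma f)^p/w:f\in\mathcal F\}.$$
Multiplying an objective by a fixed positive function does not change its coreset size, because that function can be absorbed into the weighting. So each of these $\mathcal O(\sqrt L\,\Lambda^{5/2})$ objectives obeys the bound $\sigma$.

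Apply Theorem 2 with all accuracies equal to $\eta=\varepsilon/(10\ln\Lambda)$. Since $\sigma(\eta)=\mathcal O(\sqrt\Lambda\,\sigma(\varepsilon))$, the output $v=\alpha w$ has the claimed size and weights.

*Step 3: interpolating.* Fix $\gamma$ and $f$, and let $g=h_\gamma f$. We may assume that $g\ne0$. Scale it so that $\max g=1$ and omit its zeros. Define
$$Z(p)=\sum_xg(x)^p,\qquad E(z)=\sum_x(\alpha(x)-1)\,g(x)^z\quad(z\in\mathbb C).$$
At every node, $|E|\le\eta Z$. For $\frac12\le p<p'$, Hölder's inequality and $Z\ge1$ give
$$Z(p')\le Z(p)\le N^{2(p'-p)}Z(p').$$
So $Z$ changes by a factor of at most $e^{4/7}<2$ over a distance $2\Delta$.

Let $p$ lie in one of the intervals $I$. Within distance $\Delta$ of $I$ in the complex plane, $|E|\le2N^6Z(p)$. By Cauchy's estimate, $|E^{(\Lambda)}|/\Lambda!\le2N^6\Delta^{-\Lambda}Z(p)$ on $I$.

Chebyshev interpolation on $I$ has error at most $2(\Delta/4)^\Lambda\max_I|E^{(\Lambda)}|/\Lambda!$. Its Lebesgue constant is at most $1+\frac2\pi\ln\Lambda$ [18], which is at most $\ln\Lambda$ since $\Lambda\ge32$. Hence
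$$|E(p)|\le\big(2\eta\ln\Lambda+4N^64^{-\Lambda}\big)Z(p)\le\frac\varepsilon4Z(p).$$
Undo the scaling, multiply by $\lambda_{\gamma,p}$ and sum over $\gamma$. Using (6) and $\alpha\ge0$, we get
$$\frac{(1-\varepsilon/4)(1-\varepsilon/50)}{1+\varepsilon/50}\,\phi_w(f^p)\le\phi_v(f^p)\le\frac{(1+\varepsilon/4)(1+\varepsilon/50)}{1-\varepsilon/50}\,\phi_w(f^p).$$
Both factors lie in $[1-\varepsilon,1+\varepsilon]$. $\square$

*Proof of Theorem 3.* Scale the weights to $1$ and apply Lemma 5 twice, each time with accuracy $\varepsilon/3$. The first application has $L_0=0$ and $N=n$. It leaves
$$N_1=\mathcal O\big(\sigma(\varepsilon)\log^4(n/\varepsilon)\log p_{max}\big)$$
points, with weights in $[1,n^6]$. The second has $L_0=6\ln n$ and $N=N_1$. Since $\sigma(\varepsilon)\ge\varepsilon^{-a}$, now $\Lambda=\mathcal O(\log(2S))$, and the final size is $\mathcal O(S\log^4(2S))$. The combined error is at most $(1+\varepsilon/3)^2-1\le\varepsilon$. $\square$

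**The factor $\sqrt{\log n}$ is necessary.** Let $\mathcal F$ consist of one function $f$, so that $s_{\mathcal F^p}\le1$ for every $p$. For $i=r,\dots,2r$, take a group of $16^{4r^2-i^2}$ points on which $f=16^{2ri}$. At $p=j/r$ with $r\le j\le2r$, group $i$ costs $16^{-(i-j)^2}$ times as much as group $j$. All other groups together thus cost less than $0.13$ times as much as group $j$.

A $\frac12$-coreset for all $p\in[1,2]$ therefore gives each group less than twice its true weight. If it omitted group $j$, it would recover less than $0.26$ of the cost at $p=j/r$. So it must meet all $r+1=\Omega(\sqrt{\log n})$ groups.
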